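\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbD}{\mathbb D}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbG}{\mathbb G}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bfC}{\mathbf C}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcB}{\mathcal B}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ett}{\mathbf 1}
\newcommand{\dist}{\mathop{\rm dist}}

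\begin{document}

\title{An Osgood Criterion for Strong Solutions to\\ Robust Optimal Stopping Problems with Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discounted robust optimal stopping of a functional SDE with additive noise, Lipschitz drift and bounded Lipschitz rewards. Reflected BSDEs solve this problem in a weak sense. We show that the worst-case control can be chosen adapted to the driving Brownian motion whenever the $z$-gradient of the Hamiltonian locally satisfies Osgood's condition. The criterion is exact: if it fails for a compact set of drift perturbations and a continuous penalty, then some problem with Lipschitz data, whose running reward contains a term linear in the perturbation, has no such solution. Under Osgood's condition we also obtain a saddle point in the strong formulation, provided that the stopping reward does not depend on the state or that the gradient is locally Lipschitz. In the latter case the usual feedback equation may have no strong solution, and we use the reflection term to construct a different optimal control.
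\end{abstract}

\section{Introduction}
Since their introduction in \cite{ElKaroui1}, reflected backward stochastic differential equations (RBSDEs) have become a standard tool for optimal stopping problems in which the drift of the state is controlled or uncertain. Equations in infinite horizon were treated in \cite{HamLepIH}, and saddle points for games between a controller and a stopper were found in \cite{KZ,BKY}. By allowing the driver to have a stochastic Lipschitz coefficient, Perninge \cite{Perninge21} solved robust stopping problems in infinite horizon for functional SDEs with a drift of linear growth.

With additive noise, that problem reads as follows. A control $\alpha$, adapted to a Brownian motion $W$ and with values in a compact set $A$, produces the state
\begin{align}\label{ekv:sde}
X^\alpha_t=\int_0^ta(s,X^\alpha,\alpha_s)ds+W_t .
\end{align}
The stopper observes the state and chooses a rule $\tau=\tau(X^\alpha)$ to maximize the infimum over $\alpha$ of
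\begin{align}\label{ekv:J}
J(\tau,\alpha):=\E\Big[\int_0^\tau e^{-\rho t}\phi(t,X^\alpha,\alpha_t)dt+\ett_{[\tau<\infty]}e^{-\rho\tau}\psi(\tau,X^\alpha)\Big].
\end{align}
All coefficients may depend on the past of the path. The solution in \cite{Perninge21} is a weak one: the state is held fixed while the probability measure is changed. The noise is then a functional of the state, but the state need not be a functional of the noise. It therefore remains to decide whether the problem has a worst-case control in the form in which it was posed. In Markovian problems Veretennikov's theorem \cite{Veretennikov} gives strong solutions for bounded measurable feedbacks. Tsirelson's equation \cite{Tsirelson} shows that there is no such theorem under path dependence.

The objective of the present article is to find the condition that separates weak from strong solvability. Suppose that $a,\phi,\psi$ are Lipschitz in the path for the supremum norm, that $\phi,\psi$ are bounded and that $\rho>0$. Let
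\begin{align}\label{ekv:f}
f(t,x,z):=\min_{\alpha\in A}H(t,x,z,\alpha),\qquad H(t,x,z,\alpha):=z\cdot a(t,x,\alpha)+e^{-\rho t}\phi(t,x,\alpha).
\end{align}
We prove the following.
\begin{enumerate}[(1)]
\item If $\partial_zf$ exists and locally has a modulus of continuity $\varpi$ in $(x,z)$ with $\int_{0}^1dr/\varpi(r)=\infty$, then the optimal stopping rule has a worst-case control that is adapted to $W$ (Theorem~\ref{thm:osgood}).
\item The condition cannot be improved. Fix any compact set $A$ of drift perturbations and any continuous penalty $c$ on $A$. The problems with $a=a_0+\alpha$ and $\phi=c(\alpha)+\phi_0+\phi_1\cdot\alpha$ are strongly solvable for all $a_0,\phi_0,\phi_1,\psi$ of the above regularity if and only if $z\mapsto\min_A(z\cdot\alpha+c(\alpha))$ has a gradient with an Osgood modulus on each ball (Theorem~\ref{thm:iff}).
\item Under the condition in (1) there is a saddle point in the strong formulation if $\psi$ does not depend on the path. If $\partial_zf$ is locally Lipschitz, there is one for every $\psi$ as above (Theorem~\ref{thm:saddle}). This holds although the feedback given by the RBSDE can lose strong solvability once the barrier has been reached (Proposition~\ref{prop:after}).
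\end{enumerate}

The difficulty in (1) is that the feedback involves the component $Z$ of the RBSDE, which is only defined almost everywhere on path space. Our main estimate says that if $X^0$ and $X^1$ are driven by the same noise and $R_t$ is the total variation of $X^1-X^0$ on $[0,t]$, then
\begin{align}\label{ekv:intro-key}
\int\frac{|Z_t(X^1)-Z_t(X^0)|^2}{R_t^2}\,dt<\infty
\end{align}
over bounded intervals on which the solution stays away from the barrier. The usual a priori estimate controls this integral over a period in which $R$ doubles, and infinitely many such periods are needed for $R$ to leave zero. We sum over all of them at once by the dual form of Doob's inequality. For (3) we replace $Z$ by its conditional expectation given the noise, and show that the resulting loss is smaller than the increase of the reflection term.

The relevance of Tsirelson's equation to control goes back to Bene\v s \cite{Benes77}. Wang and Zhang \cite{WZ} use Tsirelson's discontinuous drift to build a problem with a weak but no strong optimal control; for controlled volatility see \cite{CR}. \"Ust\"unel \cite{Ustunel} characterizes strong solvability by an entropy identity and treats quadratic control costs under a convexity assumption. Forward--backward SDEs with Lipschitz coefficients can be solved by means of a Lipschitz decoupling field, see \cite{Delarue} and, for path-dependent coefficients, \cite{HRT}. That method is the natural one when the minimizer is Lipschitz and there is no stopping, and we claim no novelty for this special case. In finite horizon and for more general dynamics, \cite{Perninge26} establishes a value and an optimal feedback stopping rule in the strong formulation. Our results concern attainment on the side of the controller.

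We borrow three further ideas. Discretizing a Lipschitz functional so that the sum of its partial derivatives stays bounded is taken from Zhang \cite{Zhang04}. Interpolating between two solutions and changing measure along each interpolant is familiar from SDEs with singular drift, see \cite{GM}. Our counterexamples adapt Tsirelson's construction, with the fractional part replaced by a tent map.

Section~\ref{sec:prelim} contains the notation and the results that we quote. In Section~\ref{sec:rbsde} we study the RBSDE and prove \eqref{ekv:intro-key}. The robust stopping problem is solved in Section~\ref{sec:robust}.

\section{Preliminaries\label{sec:prelim}}
We fix a complete probability space $(\Omega,\mcF,\Prob)$ carrying a $d$-dimensional Brownian motion $W$, with augmented natural filtration $\bbF=(\mcF_t)_{t\geq0}$, and a non-empty compact set $A\subset\R^d$. Our notation is as follows:
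\begin{itemize}
\item $\bfC$ is the set of continuous paths $x:[0,\infty)\to\R^d$ with $x_0=0$, and $\|x\|_t:=\sup_{s\leq t}|x_s|$.
\item A map on $[0,\infty)\times\bfC$ is \emph{non-anticipative} if it is progressively measurable for the canonical filtration. Each $\bbF$-progressive process $U$ can be written as $U_t(W)$ with a non-anticipative functional (up to indistinguishability if $U$ is continuous, and $dt\times d\Prob$-a.e.\ in general). We fix one, so that $U_t(X)$ is defined for other processes $X$.
\item $\mcT$ is the set of \emph{stopping rules}, that is, of $[0,\infty]$-valued stopping times of the right-continuous canonical filtration on $\bfC$. The set of $\bbF$-progressive $A$-valued processes is denoted by $\mcA$.
\item $\mcS^2$ and $\mcH^2$ are the usual spaces on a finite interval, with squared norms $\E[\sup_t|U_t|^2]$ and $\E[\int|U_t|^2dt]$. The Malliavin derivative is $D$, with domain $\bbD^{1,2}$. Matrices carry the Euclidean norm.
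\item A \emph{basis} is a probability space with a filtration $\bbG=(\mcG_t)_{t\geq0}$ satisfying the usual conditions and a $\bbG$-Brownian motion $B$. A process $X=B+\int_0^\cdot\zeta_sds$ is \emph{admissible} if $\zeta$ is $\bbG$-progressive and for each $T$ there is a constant $C_T$ with $|\zeta_t|\leq C_T(1+\|B\|_t)$ on $[0,T]$.
\item An \emph{Osgood modulus} is a continuous, non-decreasing and subadditive function $\varpi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $\int_0^1dr/\varpi(r)=\infty$. Subadditivity gives $\varpi(sr)\leq(1+s)\varpi(r)$ for $r,s\geq0$.
\end{itemize}
The constant $C$ may change from line to line.

If $X$ is admissible, then for each $T$ Girsanov's theorem gives an equivalent measure under which $X$ is a $\bbG$-Brownian motion on $[0,T]$. Indeed, Novikov's condition holds on short intervals; see \cite{Benes71} and \cite[Section 3.5]{KS}. Hence every almost sure identity and every convergence in probability for functionals of $W$ on a finite interval remains true with $X$ in place of $W$. We use this without further comment.

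\subsection{Prior results}
\begin{thm}\label{thm:EK}\emph{(El Karoui et al.\ \cite{ElKaroui1})}
Let $\xi$ be bounded and $\mcF_T$-measurable, let $S$ be bounded, adapted and continuous with $S_T\leq\xi$, and let $g(t,y,z)$ be progressive and uniformly Lipschitz in $(y,z)$ with $g(\cdot,0,0)$ bounded. Then there is a unique $(Y,Z,K)\in\mcS^2\times\mcH^2\times\mcS^2$, with $K$ continuous and non-decreasing and $K_0=0$, such that
\begin{align*}
Y_t=\xi+\int_t^Tg(s,Y_s,Z_s)ds-\int_t^TZ_sdW_s+K_T-K_t,\qquad Y\geq S,\qquad\int_0^T(Y_t-S_t)dK_t=0.
\end{align*}
The solution is Lipschitz in $\xi\in L^2$ and $Y$ is monotone in the data. Moreover, $(Y,Z)$ is the limit in $\mcS^2\times\mcH^2$, as $j\to\infty$, of the solutions to the non-reflected BSDEs with drivers $g+j(S_t-y)^+$.
\end{thm}
By stopping the data, we may take $T$ to be a bounded stopping time. The next result is a special case of Proposition 5.3 in \cite{EPQ}, combined with $D_uW_{t_i}=\ett_{[u\leq t_i]}\mathrm{Id}$.

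\begin{thm}\label{thm:EPQ}\emph{(El Karoui, Peng and Quenez \cite{EPQ})}
Let $0<t_1<\dots<t_I\leq T$. Let $g(t,v,y,z)$, with $v\in(\R^d)^I$, be Borel, smooth in $(v,y,z)$ and independent of those $v_i$ for which $t_i\geq t$. Assume that $g(t,v,0,0)$, $\partial_vg(t,v,0,0)$, $\partial_{(y,z)}g$ and $\partial_v\partial_{(y,z)}g$ are bounded. Let $(Y,Z)$ solve the BSDE on $[0,T]$ with driver $g(t,W_{t_1},\dots,W_{t_I},y,z)$ and a constant terminal value. Write $\partial_i$ for the gradient in $v_i$, and let $(p^i,q^i)$ be the $\R^d\times\R^{d\times d}$-valued solution to
\begin{align*}
p^i_t=\int_t^T(\partial_ig+p^i_s\partial_yg+q^i_s\partial_zg)ds-\int_t^Tq^i_sdW_s,
\end{align*}
where the derivatives are evaluated along $(Y,Z)$. Then $Y_t\in\bbD^{1,2}$ for all $t$ and $Z_t\in\bbD^{1,2}$ for a.e.\ $t$. Their derivatives vanish for $u>t$, and
\begin{align*}
D_uY_t=\sum_{i:\,t_i\geq u}p^i_t,\qquad D_uZ_t=\sum_{i:\,t_i\geq u}q^i_t\quad(u\leq t),\qquad Z_t=\sum_{i:\,t_i\geq t}p^i_t\quad\mbox{a.e.}
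\end{align*}
\end{thm}

We also need two classical inequalities, the second of which is found in \cite{BDG}.

\begin{lem}\label{lem:ineq}
On any basis the following holds.
\begin{enumerate}[a)]
\item If $F\geq0$ is progressive and $\E[\int_t^TF_sds|\mcG_t]\leq C$ for all $t\leq T$, then $\E[(\int_0^TF_sds)^2]\leq2C^2$.
\item For random variables $\nu^1,\dots,\nu^I\geq0$ and stopping times $\varsigma_1,\dots,\varsigma_I$,
\begin{align*}
\Big\|\sum_i\E[\nu^i|\mcG_{\varsigma_i}]\Big\|_{L^2}\leq2\Big\|\sum_i\nu^i\Big\|_{L^2}.
\end{align*}
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} For a), write $(\int_0^TF_sds)^2=2\int_0^TF_t\int_t^TF_sds\,dt$ and condition on $\mcG_t$. For b), let $0\leq\xi\in L^2$ and $\xi_t:=\E[\xi|\mcG_t]$. Then $\E[\xi\sum_i\E[\nu^i|\mcG_{\varsigma_i}]]=\E[\sum_i\xi_{\varsigma_i}\nu^i]\leq\E[\sup_t\xi_t\sum_i\nu^i]$, and Doob's inequality applies.\qed

\section{Reflected BSDEs with functional Lipschitz data in infinite horizon\label{sec:rbsde}}
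The following assumption is in force in the rest of the article.

\begin{ass}\label{ass:data}
The $\R^d$-valued map $a(t,x,\alpha)$ and the real-valued maps $\phi(t,x,\alpha)$ and $\psi(t,x)$ are non-anticipative, $a$ and $\phi$ are continuous in $\alpha$, and $\psi$ is continuous in $t$. There are constants $k>0$ and $0\leq\lambda<\rho$ such that:
\begin{enumerate}[(i)]
\item $|\phi|\leq k$, $|\psi|\leq k$ and $|a(t,0,\alpha)|\leq ke^{\lambda t}$.
\item Each of $a(t,\cdot,\alpha)$, $\phi(t,\cdot,\alpha)$ and $\psi(t,\cdot)$ is Lipschitz for $\|\cdot\|_t$ with constant $ke^{\lambda t}$.
\end{enumerate}
\end{ass}

The setting of the introduction is $\lambda=0$. Allowing $\lambda>0$ lets the data depend on further state variables, possibly degenerate, that solve Lipschitz equations driven additively by $X^\alpha$.

With $f$ as in \eqref{ekv:f} and $S_t(x):=e^{-\rho t}\psi(t,x)$, we consider the RBSDE
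\begin{align}\label{ekv:rbsde}
\begin{cases}
Y_t=Y_T+\int_t^Tf(s,W,Z_s)ds-\int_t^TZ_sdW_s+K_T-K_t,\quad 0\leq t\leq T<\infty,\\
Y_t\geq S_t,\ \forall t\geq0,\quad\mbox{and}\quad\int_0^\infty(Y_t-S_t)dK_t=0,\\
|Y_t|\leq Ce^{-\rho t}\ \mbox{for some constant }C,
\end{cases}
\end{align}
where $S_t=S_t(W)$, the process $Z$ is locally square integrable, and $K$ is continuous and non-decreasing with $K_0=0$. The driver has the stochastic Lipschitz coefficient $L_t:=ke^{\lambda t}(1+\|W\|_t)$ in $z$.

Let $\bar f^n$ be defined as $f$, with $a$ replaced by its projection on the ball of radius $n$. Let $(\bar Y^n,\bar Z^n,\bar K^n)$ solve the RBSDE on $[0,n]$ with driver $\bar f^n$, barrier $S$ and terminal value $ke^{-\rho n}$. Existence and uniqueness for equations of the type \eqref{ekv:rbsde} is due to \cite{Perninge21}. We repeat the argument since we need this particular approximation.

\begin{lem}\label{lem:exist}
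The RBSDE \eqref{ekv:rbsde} has a unique solution $(Y,Z,K)$. For each $T$, we have $\sup_{t\leq T}|\bar Y^n_t-Y_t|+\int_0^T|\bar Z^n_t-Z_t|^2dt\to0$ in probability.
\end{lem}

\noindent\emph{Proof.} Comparison with multiples of $e^{-\rho t}$ gives $|\bar Y^n_t|\leq Ce^{-\rho t}$, uniformly in $n$. Set $\eta_l:=\inf\{t:L_t\geq l\}\wedge l$, so that $\bar f^n=f$ on $[0,\eta_N)$ when $n\geq N$.

Let $l\leq T<N$. Let $Y'$ and $Y''$ solve the equation on $[0,\eta_N]$ and be bounded by $Ce^{-\rho t}$. The difference of their drivers is $\zeta\cdot(Z'-Z'')$ with $|\zeta|\leq L$, and $\mathrm{sgn}(Y'-Y'')\,d(K'-K'')\leq0$. By Tanaka's formula, $|Y'-Y''|$ is a submartingale on $[0,\eta_N]$ under the measure $\bbQ$ that gives $W$ the drift $\zeta\ett_{[0,\eta_N]}$. Gr\"onwall's inequality yields $\E^\bbQ[L_{\eta_N\wedge T}|\mcF_{\eta_l}]\leq C_{l,T}$, and therefore
\begin{align*}
|Y'_{\eta_l}-Y''_{\eta_l}|\leq C\,\E^\bbQ[e^{-\rho\eta_N}|\mcF_{\eta_l}]\leq C(e^{-\rho T}+C_{l,T}/N).
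\end{align*}
Letting $N\to\infty$ and then $T\to\infty$, we see that $(\bar Y^n_{\eta_l})_n$ is Cauchy in $L^\infty$ and that any two solutions to \eqref{ekv:rbsde} agree at $\eta_l$. The claims follow from Theorem~\ref{thm:EK} on $[0,\eta_l]$, since $\eta_l\to\infty$.\qed

\begin{lem}\label{lem:smooth}
There are BSDEs
\begin{align*}
Y^n_t=ke^{-\rho n}+\int_t^n\big(f^n(s,W,Z^n_s)+\beta_n(S^n_s-Y^n_s)\big)ds-\int_t^nZ^n_sdW_s,\quad t\in[0,n],
\end{align*}
of the type in Theorem~\ref{thm:EPQ}, with $\beta_n$ smooth, non-decreasing and zero on $(-\infty,0]$, such that for each $T$
\begin{align}\label{ekv:conv}
\sup_{t\leq T}\big(|Y^n_t-Y_t|+|S^n_t-S_t|\big)+\int_0^T|Z^n_t-Z_t|^2dt\to0\quad\mbox{in probability},
\end{align}
and, with $C$ independent of $n$,
\begin{align}
\sum_i|\partial_if^n|&\leq Ce^{\lambda t}(e^{-\rho t}+|z|),&\sum_i|\partial_iS^n_t|&\leq k,\label{ekv:sum-der}\\
|\partial_zf^n|&\leq2L_t\wedge n,&|f^n-z\cdot\partial_zf^n|+|Y^n_t|&\leq Ce^{-\rho t}.\label{ekv:intercept}
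\end{align}
If $\psi$ does not depend on $x$, then neither does $S^n$.
\end{lem}

\noindent\emph{Proof.} Fix $n$ and let $t_i:=in/I$. For $v\in(\R^d)^I$, let $x^v$ be the piecewise linear path with $x^v_0=x^v_{t_1}=0$ and $x^v_{t_{i+1}}=v_i$. On $[0,t]$ it only depends on those $v_i$ for which $t_i<t$, and $\|x^v-x^{v'}\|_t\leq\max_i|v_i-v'_i|$. We obtain $f^n$ and $S^n$ by mollifying $\bar f^n(t,x^v,z)$ and $S_t(x^v)$ in $(v,z)$, with radius $\epsilon\leq e^{-\rho n}/n$, and evaluating at $v_i=W_{t_i}$.

The dual of the norm $\max_i|v_i|$ is $\sum_i|v_i|$, so \eqref{ekv:sum-der} follows from Assumption~\ref{ass:data}. Wherever $\bar f^n$ is differentiable in $z$, its gradient is the projected drift at a minimizer $\alpha$, and $\bar f^n-z\cdot\partial_z\bar f^n=e^{-\rho t}\phi(t,x,\alpha)$. This gives the bound on $\partial_zf^n$ and $|f^n-z\cdot\partial_zf^n|\leq ke^{-\rho t}+n\epsilon$.

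Let $\beta_n$ be a mollification of $r\mapsto j(r-\epsilon)^+$ with radius $\epsilon$. The conditions of Theorem~\ref{thm:EPQ} hold, since $\partial_zf^n$ and $\beta_n'$ are mollifications of bounded functions. The bound on $Y^n$ follows by comparison with $\pm Ce^{-\rho t}$, as the penalty is non-negative and vanishes for $y\geq ke^{-\rho t}$.

As $I\to\infty$ and $\epsilon\to0$, the drivers converge pointwise to $\bar f^n+j(S_t-y)^+$, with common Lipschitz constants in $(y,z)$, and $S^n\to S$ in $\mcS^2$. By the stability of Lipschitz BSDEs and Theorem~\ref{thm:EK}, we can choose first $j$ and then $(I,\epsilon)$ so that $(Y^n,Z^n,S^n)$ is within $1/n$ of $(\bar Y^n,\bar Z^n,S)$ in $\mcS^2\times\mcH^2\times\mcS^2$. Lemma~\ref{lem:exist} now gives \eqref{ekv:conv}.\qed\\

For fixed $n$, let $(p^i,q^i)$ be as in Theorem~\ref{thm:EPQ} and set
\begin{align*}
\gamma_t:=\partial_zf^n(t,W,Z^n_t),\qquad\kappa_t:=\beta_n'(S^n_t-Y^n_t)\geq0,\qquad e_{t,s}:=e^{-\int_t^s\kappa_rdr}.
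\end{align*}
Let $\bbQ$ be the Girsanov measure under which $\tilde W:=W-\int_0^\cdot\gamma_sds$ is a Brownian motion on $[0,n]$. Then
\begin{align}\label{ekv:p}
dp^i_t=-\big(\partial_if^n+\kappa_t(\partial_iS^n_t-p^i_t)\big)dt+q^i_td\tilde W_t,\qquad p^i_n=0.
\end{align}
In the next lemma, $\bbG$ is any filtration in which $W$ is a Brownian motion. The essential point is that each index $i$ has its own stopping time.

\begin{lem}\label{lem:max}
There are constants $\Lambda$ and $C$, depending only on $k,\lambda,\rho$, with the following properties. First, $\sum_i|p^i_t|\leq\Lambda$. Second, let $\theta\leq n$ be a $\bbG$-stopping time, and suppose that either
\begin{center}
a) $Y^n\geq S^n$ on $[0,\theta)$,\qquad or\qquad b) $\psi$ does not depend on $x$.
\end{center}
Then, for all $\bbG$-stopping times $\varsigma_1,\dots,\varsigma_I\leq\theta$,
\begin{align}\label{ekv:max}
\E^\bbQ\Big[\int_0^\theta\Big|\sum_iq^i_t\ett_{[t\leq\varsigma_i]}\Big|^2dt\Big]\leq C.
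\end{align}
\end{lem}

\noindent\emph{Proof.} Since $\gamma$ is bounded, integrals of $\mcH^2$-processes against $\tilde W$ are $\bbQ$-martingales. Fix $s$ and let $U_t:=Y^n_t+\int_s^t(f^n-Z^n_r\cdot\gamma_r)dr$ for $t\in[s,n]$. Then $dU=-\beta_ndt+Z^nd\tilde W$, and \eqref{ekv:intercept} gives $|U|\leq b:=Ce^{-\rho s}$. We apply It\^o's formula to $(b-U)^2$ and use $\beta_n\geq0$ to get
\begin{align*}
\E^\bbQ\Big[\int_s^n|Z^n_r|^2dr\Big|\mcG_s\Big]\leq Ce^{-2\rho s}.
\end{align*}
Let $F_s:=\sum_i|\partial_if^n(s,W,Z^n_s)|$. Splitting $[t,n]$ into intervals of length at most one and using \eqref{ekv:sum-der} and $\lambda<\rho$, we obtain
\begin{align}\label{ekv:F}
\E^\bbQ\Big[\int_t^nF_sds\Big|\mcG_t\Big]\leq C\sum_{j\geq0}e^{(\lambda-\rho)(t+j)}\leq C.
\end{align}
By \eqref{ekv:p}, for every stopping time $\varsigma\leq n$,
\begin{align}\label{ekv:p-rep}
p^i_\varsigma=\E^\bbQ\Big[\int_\varsigma^ne_{\varsigma,s}(\partial_if^n+\kappa_s\partial_iS^n_s)ds\Big|\mcG_\varsigma\Big].
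\end{align}
Since $\int_t^ne_{t,s}\kappa_sds\leq1$, the first claim follows from \eqref{ekv:sum-der} and \eqref{ekv:F}.

By It\^o's isometry, \eqref{ekv:max} amounts to a bound in $L^2(\bbQ)$ on
\begin{align*}
\sum_i\int_0^{\varsigma_i}q^i_td\tilde W_t=\sum_ip^i_{\varsigma_i}-\sum_ip^i_0+\sum_i\int_0^{\varsigma_i}\partial_if^ndt+\sum_i\int_0^{\varsigma_i}\kappa_t(\partial_iS^n_t-p^i_t)dt.
\end{align*}
The second sum on the right is bounded by $\Lambda$. The third is bounded in $L^2(\bbQ)$ by \eqref{ekv:F} and Lemma~\ref{lem:ineq}.a. For the first, let
\begin{align*}
\nu^i:=\int_0^n\big(|\partial_if^n|+e_{0,s}\kappa_s|\partial_iS^n_s|\big)ds .
\end{align*}
In case a) we have $\kappa=0$ on $[0,\theta)$, so that $e_{\varsigma_i,s}=e_{0,s}$. In case b) we have $\partial_iS^n=0$. In both cases \eqref{ekv:p-rep} gives $|p^i_{\varsigma_i}|\leq\E^\bbQ[\nu^i|\mcG_{\varsigma_i}]$. As $\sum_i\nu^i\leq\int_0^nF_sds+k$, Lemma~\ref{lem:ineq}.b bounds the first sum.

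The last sum vanishes in case a). In case b) it is dominated by $\int_0^n\kappa_s\sum_i|p^i_s|ds$, and
\begin{align*}
\E^\bbQ\Big[\int_t^n\kappa_s\sum_i|p^i_s|ds\Big|\mcG_t\Big]\leq\E^\bbQ\Big[\int_t^nF_r\int_t^r\kappa_se_{s,r}ds\,dr\Big|\mcG_t\Big]\leq C.
\end{align*}
Another application of Lemma~\ref{lem:ineq}.a finishes the proof.\qed\\

We can now prove the main estimate.

\begin{prop}\label{prop:key}
We have $|Z|\leq\Lambda$. Let $X^0$ and $X^1$ be admissible processes on the same basis, with drifts $\zeta^0$ and $\zeta^1$, and let $R_t:=\int_0^t|\zeta^1_s-\zeta^0_s|ds$. Then
\begin{align}\label{ekv:Y-lip}
|Y_t(X^1)-Y_t(X^0)|\leq\Lambda R_t,\quad\forall t\geq0.
\end{align}
Moreover, let $\theta$ be a finite stopping time. Suppose that $\psi$ does not depend on $x$, or that for some $\epsilon>0$
\begin{align}\label{ekv:away}
Y_t(X^0)-S_t(X^0)\geq(\Lambda+k)R_t+\epsilon,\quad\forall t<\theta.
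\end{align}
Then, almost surely,
\begin{align}\label{ekv:key}
\int_0^\theta\ett_{[R_t>0]}\frac{|Z_t(X^1)-Z_t(X^0)|^2}{R_t^2}dt<\infty.
\end{align}
\end{prop}

\noindent\emph{Proof.} By Theorem~\ref{thm:EPQ} and Lemma~\ref{lem:max} we have $|Z^n|\leq\Lambda$ and $|D_uY^n_t|\leq\Lambda$. Hence $|Z|\leq\Lambda$.

All functionals are non-anticipative, so it suffices to prove the other claims up to the time $N\wedge\inf\{t:|B_t|\geq N\}$, for each $N$. We may thus assume that $\theta$ does not exceed this time and that both drifts vanish after it. In particular, the drifts are bounded. Below, $n\geq N$ and constants may depend on $N$ and on the bound on the drifts.

For $\vartheta\in[0,1]$, let $X^\vartheta:=(1-\vartheta)X^0+\vartheta X^1$. For every functional $G\in\bbD^{1,2}$ of the path on $[0,n]$,
\begin{align}\label{ekv:ftc}
G(X^1)-G(X^0)=\int_0^1\int_0^n(D_uG)(X^\vartheta)\cdot(\zeta^1_u-\zeta^0_u)\,du\,d\vartheta.
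\end{align}
For smooth cylindrical $G$ this is the chain rule. The general case follows by approximation in $\bbD^{1,2}$, because Girsanov's theorem gives $\E|G'(X^\vartheta)|\leq C\|G'(W)\|_{L^2}$ for every functional $G'$, uniformly in $\vartheta$.

We first apply \eqref{ekv:ftc} to $G=Y^n_t$ and the pair $(X^0,X^\vartheta)$. For each $\vartheta$, almost surely for all $t\leq n$,
\begin{align}\label{ekv:Yn-lip}
|Y^n_t(X^\vartheta)-Y^n_t(X^0)|\leq\Lambda R_t,\qquad|S^n_t(X^\vartheta)-S^n_t(X^0)|\leq kR_t.
\end{align}
Letting $n\to\infty$ gives \eqref{ekv:Y-lip}. If $\psi$ does not depend on $x$, set $\theta_n:=\theta$. Otherwise, set
\begin{align*}
\theta_n:=\theta\wedge\inf\{t:Y^n_t(X^0)-S^n_t(X^0)\leq(\Lambda+k)R_t\}.
\end{align*}
Then $\Prob[\theta_n=\theta]\to1$ by \eqref{ekv:conv} and \eqref{ekv:away}. By \eqref{ekv:Yn-lip}, one of the conditions a) and b) of Lemma~\ref{lem:max} holds up to $\theta_n$ along each $X^\vartheta$.

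Next we apply \eqref{ekv:ftc} to the components of $Z^n_t$. For a.e.\ $t$, almost surely,
\begin{align*}
|Z^n_t(X^1)-Z^n_t(X^0)|\leq\int_0^1\int_0^t\Big|\sum_{i:\,t_i\geq u}q^i_t(X^\vartheta)\Big|dR_u\,d\vartheta.
\end{align*}
When $R_t>0$ we substitute $R_u=rR_t$. For all but countably many $r\in(0,1)$ this determines $u$, and $t_i\geq u$ is then equivalent to $R_{t_i}\geq rR_t$. For $t\leq\theta_n$, the last inequality says that $t\leq\varsigma^r_i$, where
\begin{align*}
\varsigma^r_i:=\theta_n\wedge\inf\{s\geq t_i:rR_s>R_{t_i}\}
\end{align*}
is a stopping time. Thus, on $[0,\theta_n]$,
\begin{align}\label{ekv:average}
|Z^n_t(X^1)-Z^n_t(X^0)|\leq R_t\int_0^1\int_0^1\Gamma^{r,\vartheta}_tdr\,d\vartheta,\qquad\Gamma^{r,\vartheta}_t:=\Big|\sum_iq^i_t(X^\vartheta)\ett_{[t\leq\varsigma^r_i]}\Big|.
\end{align}

Let $\bbQ^\vartheta$ be the Girsanov measure under which $X^\vartheta-\int_0^\cdot\gamma_s(X^\vartheta)ds$ is a $\bbG$-Brownian motion on $[0,n]$. Lemma~\ref{lem:max}, with $X^\vartheta$ in place of $W$, gives $\E^{\bbQ^\vartheta}[\int_0^{\theta_n}|\Gamma^{r,\vartheta}_t|^2dt]\leq C$. By \eqref{ekv:intercept}, $\gamma(X^\vartheta)$ is bounded on $[0,\theta]$ uniformly in $n$ and $\vartheta$. The density $d\Prob/d\bbQ^\vartheta$ on $\mcG_\theta$ is therefore uniformly bounded in $L^2(\bbQ^\vartheta)$, and the Cauchy--Schwarz inequality gives
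\begin{align*}
\E\Big[\Big(\int_0^{\theta_n}|\Gamma^{r,\vartheta}_t|^2dt\Big)^{1/2}\Big]\leq C
\end{align*}
for all $n,r,\vartheta$. By \eqref{ekv:average} and Minkowski's inequality,
\begin{align*}
\E\Big[\Big(\int_0^{\theta_n}\ett_{[R_t>0]}R_t^{-2}|Z^n_t(X^1)-Z^n_t(X^0)|^2dt\Big)^{1/2}\Big]\leq C.
\end{align*}
Now \eqref{ekv:key} follows from \eqref{ekv:conv} and Fatou's lemma along a subsequence.\qed

\section{Application to robust optimal stopping\label{sec:robust}}
We call $(\tau,\alpha)\in\mcT\times\mcA$ a \emph{strong solution} to the robust stopping problem if
\begin{align*}
J(\tau,\alpha)=\inf_{\alpha'\in\mcA}J(\tau,\alpha')=\sup_{\tau'\in\mcT}\inf_{\alpha'\in\mcA}J(\tau',\alpha').
\end{align*}
It is a \emph{strong saddle point} if also $J(\tau',\alpha)\leq J(\tau,\alpha)$ for all $\tau'\in\mcT$.

\subsection{Verification}
We choose the functional $Z$ to be bounded by $\Lambda$ everywhere. Let $\hat\alpha(t,x,z)$ be a measurable, non-anticipative selection of a minimizer in \eqref{ekv:f}, as in \cite{Benes71}. Let $\tau^*\in\mcT$ satisfy $\tau^*(W)=\inf\{t:Y_t=S_t\}$ almost surely.

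For a $\bbG$-progressive $A$-valued control $\alpha$ on any basis, \eqref{ekv:sde} with $B$ in place of $W$ has a unique solution $X^\alpha$, and $J(\tau,\alpha)$ is defined by \eqref{ekv:J}. By Gr\"onwall's inequality,
\begin{align}\label{ekv:X-bound}
\|X^\alpha\|_t\leq C_T(1+\|B\|_t),\quad t\leq T,
\end{align}
so $X^\alpha$ is admissible. The process $M^\alpha_t:=Y_t(X^\alpha)+\int_0^te^{-\rho s}\phi(s,X^\alpha,\alpha_s)ds$ is bounded, and \eqref{ekv:rbsde} gives
\begin{align}\label{ekv:M}
dM^\alpha_t=\Delta^\alpha_tdt-dK_t(X^\alpha)+Z_t(X^\alpha)dB_t,
\end{align}
where $\Delta^\alpha_t:=H(t,X^\alpha,Z_t(X^\alpha),\alpha_t)-f(t,X^\alpha,Z_t(X^\alpha))\geq0$. We have $Y\geq S$ and $K_{\tau^*}=0$, and $M^\alpha$ moves by at most $Ce^{-\rho T}$ after time $T$. Hence, for all $\tau\in\mcT$ and $T\geq0$,
\begin{align}\label{ekv:verif}
J(\tau^*,\alpha)=Y_0+\E\Big[\int_0^{\tau^*}\Delta^\alpha_tdt\Big],\qquad J(\tau,\alpha)\leq\E[M^\alpha_\tau]\leq Y_0+\E\Big[\int_0^T\Delta^\alpha_tdt\Big]+Ce^{-\rho T}.
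\end{align}

\begin{lem}\label{lem:value}
We have $Y_0=\inf_{\alpha\in\mcA}J(\tau^*,\alpha)=\sup_{\tau\in\mcT}\inf_{\alpha\in\mcA}J(\tau,\alpha)=\inf_{\alpha\in\mcA}\sup_{\tau\in\mcT}J(\tau,\alpha)$.
\end{lem}

\noindent\emph{Proof.} By \eqref{ekv:verif} it suffices to make $\E[\int_0^T\Delta^\alpha_tdt]$ arbitrarily small with $\alpha\in\mcA$. Take non-anticipative $A$-valued functionals $\alpha^j(t,x)$, piecewise constant on deterministic time grids, such that $\alpha^j(t,W)\to\hat\alpha(t,W,Z_t)$ in $dt\times d\Prob$-measure on $[0,T]$. With the feedback $\alpha^j$, equation \eqref{ekv:sde} can be solved interval by interval, and this defines a control in $\mcA$.

The corresponding integral $\int_0^T\Delta_tdt$ is a functional of the state that tends to zero in Wiener measure. By \eqref{ekv:X-bound}, the laws of the states on $[0,T]$ have bounded entropy relative to Wiener measure, so their densities are uniformly integrable. The integrals therefore tend to zero in probability. They are dominated by $C(1+\|W\|_T)$, and so their expectations tend to zero.\qed

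\subsection{Strong solutions under Osgood's condition}
\begin{ass}\label{ass:osgood}
The map $z\mapsto f(t,x,z)$ is differentiable, and for each $N$ there is an Osgood modulus $\varpi_N$ such that
\begin{align*}
|\partial_zf(t,x,z)-\partial_zf(t,x',z')|\leq\varpi_N(\|x-x'\|_t+|z-z'|)
\end{align*}
whenever $t,\|x\|_t,\|x'\|_t,|z|,|z'|\leq N$.
\end{ass}

Under this assumption, every minimizer $\alpha$ in \eqref{ekv:f} satisfies
\begin{align}\label{ekv:envelope}
a(t,x,\alpha)=\partial_zf(t,x,z),\qquad e^{-\rho t}\phi(t,x,\alpha)=f(t,x,z)-z\cdot\partial_zf(t,x,z).
\end{align}

\begin{thm}\label{thm:osgood}
Under Assumptions \ref{ass:data} and \ref{ass:osgood} there is an $\alpha^*\in\mcA$ such that $(\tau^*,\alpha^*)$ is a strong solution. On any basis, all controls with $J(\tau^*,\alpha)=Y_0$ produce the same state up to $\tau^*$, and this stopped state is adapted to the driving Brownian motion. If $\psi$ does not depend on $x$, then $\alpha^*$ can be chosen so that $(\tau^*,\alpha^*)$ is a strong saddle point.
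\end{thm}

\noindent\emph{Proof.} Fix $\alpha_0\in A$ and consider the equation
\begin{align}\label{ekv:closed}
dX_t=\big(\ett_{[t\leq\tau^*(X)]}\partial_zf(t,X,Z_t(X))+\ett_{[t>\tau^*(X)]}a(t,X,\alpha_0)\big)dt+dB_t,\qquad X_0=0.
\end{align}
It has a weak solution on each finite interval by Girsanov's theorem. Let $X^0$ and $X^1$ be two solutions on one basis, and let $R$ be as in Proposition~\ref{prop:key}. For $N\geq\Lambda$ and $\epsilon>0$, set
\begin{align*}
\theta:=N\wedge\inf\big\{t:|X^0_t|\vee|X^1_t|\geq N\ \mbox{ or }\ Y_t(X^0)-S_t(X^0)\leq(\Lambda+k)R_t+\epsilon\big\}.
\end{align*}
By \eqref{ekv:Y-lip}, $\theta\leq\tau^*(X^0)\wedge\tau^*(X^1)$. If $R_t=0$, the two paths agree on $[0,t]$ and $Z_t(X^0)=Z_t(X^1)$. Hence \eqref{ekv:key} gives $|Z_t(X^1)-Z_t(X^0)|=g_tR_t$, where $\int_0^\theta g_tdt<\infty$ almost surely. Since $\|X^1-X^0\|_t\leq R_t$, we get
\begin{align*}
R_t\leq\int_0^t\varpi_N\big((1+g_s)R_s\big)ds\leq\int_0^t(2+g_s)\varpi_N(R_s)ds,\quad t\leq\theta.
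\end{align*}
Osgood's lemma, applied path by path, yields $R_\theta=0$. Letting $N\to\infty$ and $\epsilon\to0$, we conclude that $X^0=X^1$ up to $\tau^*(X^0)$. Consequently $\tau^*(X^1)=\tau^*(X^0)$. After this time the drift is Lipschitz, so pathwise uniqueness holds.

By the Yamada--Watanabe theorem \cite[Theorem IX.1.7]{RY}, every solution to \eqref{ekv:closed} is adapted to its Brownian motion, and there is a solution $X$ driven by $W$. Let $\alpha^*_t:=\hat\alpha(t,X,Z_t(X))$ up to $\tau^*$ and $\alpha^*_t:=\alpha_0$ afterwards. Then $\alpha^*\in\mcA$, $X^{\alpha^*}=X$ and $\Delta^{\alpha^*}=0$ up to $\tau^*$. The first claim follows from \eqref{ekv:verif} and Lemma~\ref{lem:value}.

If $J(\tau^*,\alpha)=Y_0$, then $\Delta^\alpha=0$ a.e.\ up to $\tau^*$. By \eqref{ekv:envelope}, switching to $\alpha_0$ at $\tau^*$ produces a solution to \eqref{ekv:closed}, which proves the second claim.

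Finally, if $\psi$ does not depend on $x$, then \eqref{ekv:key} holds without \eqref{ekv:away}. We drop the last condition in the definition of $\theta$, and the same argument applies to
\begin{align}\label{ekv:uncut}
dX_t=\partial_zf(t,X,Z_t(X))dt+dB_t,\qquad X_0=0.
\end{align}
This gives an $\alpha^*\in\mcA$ with $\Delta^{\alpha^*}\equiv0$, and $(\tau^*,\alpha^*)$ is a saddle point by \eqref{ekv:verif}.\qed

\subsection{Saddle points for a general barrier}
In a saddle point the control must also be effective against a stopper who continues after $\tau^*$. Proposition~\ref{prop:after} below shows that \eqref{ekv:uncut} cannot always be used for this purpose. However, by \eqref{ekv:M} the controller can afford a loss of the size of $K$.

\begin{thm}\label{thm:saddle}
Suppose that Assumption~\ref{ass:data} holds and that Assumption~\ref{ass:osgood} holds with linear moduli $\varpi_N$. Then there is an $\alpha^*\in\mcA$ such that $(\tau^*,\alpha^*)$ is a strong saddle point.
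\end{thm}

\noindent\emph{Proof.} Let $\sigma_N:=N\wedge\inf\{t:|W_t|\geq N\}$. For a number $\delta=\delta_N\in(0,1]$ to be chosen, the times $(\sigma_{N-1}+j\delta)\wedge\sigma_N$ divide $[\sigma_{N-1},\sigma_N]$ into at most $\lceil N/\delta\rceil$ intervals. Let $[\sigma,\sigma']$ be one of them. We claim that for each $\alpha\in\mcA$ there is an $\bar\alpha\in\mcA$, equal to $\alpha$ before $\sigma$, such that
\begin{align}\label{ekv:window}
\E[M^{\bar\alpha}_\tau-M^{\bar\alpha}_\sigma]\leq0\quad\mbox{for all $\bbF$-stopping times $\tau$ with }\sigma\leq\tau\leq\sigma'.
\end{align}
Granting this, we define $\alpha^*\in\mcA$ one interval at a time. For any $\bbF$-stopping time $\tau$, we apply \eqref{ekv:window} to $(\tau\vee\sigma)\wedge\sigma'$ and sum over the intervals to get $\E[M^{\alpha^*}_{\tau\wedge\sigma_N}]\leq Y_0$. Thus $\E[M^{\alpha^*}_\tau]\leq Y_0$, and the theorem follows from \eqref{ekv:verif} and Lemma~\ref{lem:value}.

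To prove the claim we work on $[0,N]$ and regard $\alpha,\sigma,\sigma',\tau$ as functionals of the driving Brownian motion. Constants may depend on $N$, but not on $\delta$, $\alpha$ or $\tau$. A change of measure that acts only after $\sigma$ gives a weak solution that uses $\alpha$ before $\sigma$ and the feedback $\hat\alpha(t,X,Z_t(X))$ afterwards. The Yamada--Watanabe construction \cite[Section 5.3.D]{KS} places two copies $X^0,X^1$ of this solution on one basis, with a common Brownian motion $B$, so that they are conditionally independent given $B$. For $j=0,1$, write $Z^j:=Z(X^j)$ and $K^j_t:=K_t(X^j)-K_\sigma(X^j)$, and let $M^j$ be the corresponding process in \eqref{ekv:M}. After $\sigma$ we have
\begin{align}\label{ekv:Mj}
dM^j_t=-dK^j_t+Z^j_tdB_t.
\end{align}

Let $\bar Z$ be the optional projection of $Z^0$ on the filtration of $B$. The increments of $B$ after $t$ are independent of $\mcG_t$, so
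\begin{align}\label{ekv:barZ}
\bar Z_t=\E[Z^0_t\,|\,B]=\E[Z^1_t\,|\,B,X^0].
\end{align}
Let $\bar X$ equal $X^0$ up to $\sigma$ and thereafter solve $d\bar X_t=\partial_zf(t,\bar X,\bar Z_t)dt+dB_t$, which is a locally Lipschitz equation of linear growth. Set $\bar\alpha_t:=\hat\alpha(t,\bar X,\bar Z_t)$ after $\sigma$. This control is adapted to $B$, so it defines an element of $\mcA$, and its state is $\bar X$. Put
\begin{align*}
V:=\int_\sigma^\tau|Z^1_t-Z^0_t|dt,\qquad\bar V:=\int_\sigma^\tau|\bar Z_t-Z^0_t|dt.
\end{align*}
Both variables are bounded, and $\E[\bar V]\leq\E[V]$ by \eqref{ekv:barZ} and Jensen's inequality.

By \eqref{ekv:X-bound}, all three states stay in a fixed bounded set up to $\sigma_N$. On this set, and for $|z|\leq\Lambda$, both functions in \eqref{ekv:envelope} are Lipschitz in $(x,z)$. Gr\"onwall's inequality bounds the variations of $X^1-X^0$ and $\bar X-X^0$ on $[0,\tau]$ by $CV$ and $C\bar V$, respectively. Together with \eqref{ekv:Y-lip} this gives
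\begin{align*}
\sup_{t\leq\tau}|M^1_t-M^0_t|\leq CV,\qquad|M^{\bar\alpha}_\tau-M^0_\tau|\leq C\bar V.
\end{align*}
By \eqref{ekv:Mj}, $\int_\sigma^t(Z^1_s-Z^0_s)dB_s=M^1_t-M^0_t+K^1_t-K^0_t$. Since $\E[K^1_\tau]=\E[K^0_\tau]$, the Burkholder--Davis--Gundy inequality yields
\begin{align*}
\E[V]\leq\sqrt\delta\,\E\Big[\Big(\int_\sigma^\tau|Z^1_t-Z^0_t|^2dt\Big)^{1/2}\Big]\leq C\sqrt\delta\,\big(\E[V]+\E[K^0_\tau]\big).
\end{align*}
For small $\delta$ it follows that $\E[V]\leq C\sqrt\delta\,\E[K^0_\tau]$. Using \eqref{ekv:Mj} once more,
\begin{align*}
\E[M^{\bar\alpha}_\tau-M^{\bar\alpha}_\sigma]\leq\E[M^0_\tau-M^0_\sigma]+C\E[\bar V]\leq(C\sqrt\delta-1)\E[K^0_\tau].
\end{align*}
This proves \eqref{ekv:window} when $\delta$ is small enough.\qed

\subsection{Necessity of Osgood's condition}
Both of our counterexamples rest on the following variant of Tsirelson's argument \cite{Tsirelson}, see also \cite[Chapter IX]{RY}. Given times $s_1>s_2>\dots\to0$ and vectors $v_j\in\R^d$, we write
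\begin{align*}
\ell_j:=s_j-s_{j+1},\qquad\xi_j(x):=v_j\cdot(x_{s_j}-x_{s_{j+1}}),\qquad w_j(x):=\dist(\xi_{j+1}(x),\bbZ)\in[0,\tfrac12].
\end{align*}
Note that $w_j(x)$ is determined by the path up to $s_{j+1}$.

\begin{lem}\label{lem:tsirelson}
Suppose that $|v_j|^2\ell_j\to\infty$. Let $X$ be admissible with bounded drift, and let $b_j$ be constants. If, almost surely,
\begin{align}\label{ekv:rec}
\xi_j(X)=2w_j(X)+b_j+\xi_j(B)\quad\mbox{for all sufficiently large }j,
\end{align}
then $X$ is not adapted to the augmented filtration of $B$.
\end{lem}

\noindent\emph{Proof.} Let $\epsilon_j$ be the total variation distance between the law of $\xi_j(X)$ modulo $1$ and the uniform law on $\R/\bbZ$. The law of $X$ on $[0,s_j]$ is within $C\sqrt{s_j}$ of Wiener measure in total variation, and $\xi_j(B)$ is Gaussian with variance tending to infinity. Hence $\epsilon_j\to0$.

Choose $m$ such that, with probability at least $3/4$, the identity in \eqref{ekv:rec} holds for all $j\geq m$. For $j>m$, let $\tilde\xi^{j}$ be the value at index $m$ obtained by running this recursion from $\xi_j(X)$. Then $\Prob[\tilde\xi^j\neq\xi_m(X)]\leq1/4$.

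The $\sigma$-algebra $\mcB_j:=\sigma(B_t-B_{s_j}:t\geq s_j)$ is independent of $\xi_j(X)$. Rotations and the tent map $\xi\mapsto2\dist(\xi,\bbZ)$ preserve the uniform law on $\R/\bbZ$. Given $\mcB_j$, the variable $\tilde\xi^j$ modulo $1$ is therefore the image of $\xi_j(X)$ modulo $1$ under a map that preserves this law. It follows that
\begin{align*}
\E\big[\big|\E[e^{2\pi\mathrm i\xi_m(X)}|\mcB_j]\big|\big]\leq2\epsilon_j+1/2.
\end{align*}
If $X$ were adapted to $B$, the left side would tend to $1$ by martingale convergence.\qed\\

Now fix a continuous penalty $c:A\to\R$ and let
\begin{align*}
h(z):=\min_{\alpha\in A}\big(z\cdot\alpha+c(\alpha)\big),
\end{align*}
which is concave and Lipschitz. By an \emph{$(A,c)$-problem} we mean a problem with
\begin{align*}
a(t,x,\alpha)=a_0(t,x)+\alpha,\qquad\phi(t,x,\alpha)=c(\alpha)+\phi_0(t,x)+\phi_1(t,x)\cdot\alpha,
\end{align*}
where $a_0$ satisfies the conditions on the drift in Assumption~\ref{ass:data} and $\phi_0,\phi_1,\psi$ satisfy those on the rewards. A term $\phi_1\cdot\alpha$ arises, for example, when the stopper collects the gains $\int e^{-\rho t}\phi_1dX^\alpha_t$.

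\begin{thm}\label{thm:iff}
For every non-empty compact $A\subset\R^d$, every continuous $c$ and every $\rho>0$, the following are equivalent:
\begin{enumerate}[(i)]
\item The function $h$ is differentiable and $\nabla h$ has an Osgood modulus of continuity on each ball.
\item Every $(A,c)$-problem has a strong solution.
\item Every $(A,c)$-problem with $\psi=0$ has a strong saddle point.
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} Under (i) we have $\partial_zf=a_0+\nabla h(e^{\rho t}z+\phi_1)$. An Osgood modulus dominates a positive multiple of $r$ on bounded intervals, so Assumption~\ref{ass:osgood} holds. Theorem~\ref{thm:osgood} gives (ii) and (iii).

Suppose that (i) fails. We construct a problem with $a_0=0$, $\psi=0$ and $\lambda=0$ that has no strong solution. Let $E$ be the set of points at which $h$ is differentiable. It has full Lebesgue measure and $\nabla h$ is continuous relative to $E$ \cite[Theorem 25.5]{Rock}. Set
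\begin{align*}
\varpi_N(r):=\sup\{|\nabla h(z')-\nabla h(z)|:z,z'\in E,\ |z|\vee|z'|<N,\ |z'-z|<r\}.
\end{align*}
If $\sum_j2^{-j}/\varpi_N(2^{-j})=\infty$, then $\varpi_N(0+)=0$. In that case $h$ is continuously differentiable on the open ball of radius $N$, and $\varpi_N$ is either zero or an Osgood modulus. Hence there is an $N$ for which the sum is finite.

For $j\geq1$, choose $z_j,z_j'\in E$ in this ball with $|z_j'-z_j|<2^{-j}$ such that $g_j:=\nabla h(z'_j)-\nabla h(z_j)$ satisfies $|g_j|>\varpi_N(2^{-j})/2$. By Fubini's theorem and the continuity of $\nabla h$ on $E$, we may translate the pair slightly so that, in addition, almost every point of the segment between $z_j$ and $z_j'$ lies in $E$. Define
\begin{align*}
\ell_j:=\frac{2^{-j}}{|g_j|},\qquad s_j:=\sum_{i\geq j}\ell_i<\infty,\qquad v_j:=\frac{2g_j}{\ell_j|g_j|^2}.
\end{align*}
Then $|v_j|=2^{j+1}$, and $|v_j|^2\ell_j\to\infty$ since the $g_j$ are bounded. With $\chi(r):=1\wedge(1-2r)^+$, let
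\begin{align*}
\phi_1(t,x):=z_j+(z'_j-z_j)\,\chi\Big(\frac{t-s_{j+1}}{\ell_j}-w_j(x)\Big),\quad t\in[s_{j+1},s_j),
\end{align*}
and $\phi_1:=0$ at all other times. This functional is non-anticipative and bounded by $N$. Its Lipschitz constant in $x$ is at most $2^{-j}\cdot2\cdot2|v_{j+1}|=16$.

On $[s_{j+1},s_j)$, the function $\phi_1$ stays at $z_j'$ for a time $w_j\ell_j$, then traverses the segment at constant speed in time $\ell_j/2$, and stays at $z_j$ for the remaining time. Thus $\phi_1(t,x)\in E$ for a.e.\ $t<s_1$, and there are constants $b_j$ such that, for every $x$,
\begin{align}\label{ekv:pulse}
v_j\cdot\int_{s_{j+1}}^{s_j}\nabla h(\phi_1(t,x))dt=w_j(x)\ell_j\,v_j\cdot g_j+b_j=2w_j(x)+b_j.
\end{align}

Set $\phi_0:=1-h(\phi_1)$, so that $\min_{\alpha\in A}\phi=1$. The solution to \eqref{ekv:rbsde} is $Y_t=e^{-\rho t}/\rho$, $Z=0$, $K=0$, and $\tau^*=\infty$. Suppose that $(\tau,\alpha)$ is a strong solution. Since $\phi\geq1$,
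\begin{align*}
J(\tau,\alpha')\leq J(\infty,\alpha')-\rho^{-1}e^{-\rho T}\,\Prob[\tau(X^{\alpha'})<T]
\end{align*}
for all $T$ and $\alpha'\in\mcA$. If $\Prob[\tau(W)<T]>0$, the last probability is bounded away from zero uniformly in $\alpha'$, because the drifts are uniformly bounded. By Lemma~\ref{lem:value}, this contradicts the optimality of $\tau$.

Hence $\tau(X^\alpha)=\infty$ almost surely, and \eqref{ekv:verif} gives $\Delta^\alpha=0$ a.e. This means that $\alpha_t$ attains the minimum in $h(\phi_1(t,X^\alpha))$, so that $\alpha_t=\nabla h(\phi_1(t,X^\alpha))$ for a.e.\ $t<s_1$. By \eqref{ekv:pulse}, $X^\alpha$ satisfies \eqref{ekv:rec} with $B=W$. This contradicts Lemma~\ref{lem:tsirelson}, since $X^\alpha$ is $\bbF$-adapted.\qed

\begin{rem}
Let $A$ be the closed unit ball. For $c=0$, which is a multiple-priors model as in \cite{ChenEpstein}, we have $h(z)=-|z|$ and (i) fails. For $c(\alpha)=|\alpha|^p/p$ with $p>1$, we have $\nabla h(z)=-(|z|^{1/(p-1)}\wedge1)z/|z|$, and (i) holds exactly when $p\leq2$. If $d=1$ and $c'(\alpha)=\alpha/\log^q(e/|\alpha|)$ with $q>0$, then the modulus of $h'$ is of order $r\log^q(1/r)$, and (i) holds exactly when $q\leq1$.
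\end{rem}

Our last result shows that the reflection is a separate source of weak solutions. In particular, the restriction to $[0,\tau^*]$ in Theorem~\ref{thm:osgood} cannot be removed from the pathwise uniqueness argument, even for a quadratic penalty.

\begin{prop}\label{prop:after}
There is a problem with $d=1$ that satisfies the assumptions of Theorem~\ref{thm:saddle} and for which \eqref{ekv:uncut} has no solution adapted to $B$.
\end{prop}

\noindent\emph{Proof.} Let $A=[-1,1]$, $a=\alpha$ and $\phi=e^{\rho(t\wedge1)}(\alpha^2/2-m)$, with $m>0$ chosen below. Then $\partial_zf$ is locally Lipschitz, and $\partial_zf=-z$ when $t\leq1$ and $|z|\leq1$. Take $s_j:=2^{1-j}$, so that $\ell_j=2^{-j}$, and set $\mu_j:=\ell_j^{-3}$ and $v_j:=2\mu_j$. The functional
\begin{align*}
U^j_t(x):=\int_0^\infty\mu_je^{-\mu_jr}(x_t-x_{(t-r)^+})dr
\end{align*}
is $2$-Lipschitz, and $dU^j_t(W)=-\mu_jU^j_t(W)dt+dW_t$. Choose $g\in C^\infty_c(\R)$ with $g(y)=y$ on $[-1,1]$, and $\chi\in C^\infty_c(0,1)$ with $0\leq\chi\leq2$ and $\int\chi=1$. Let $\chi_j(t):=\chi((t-s_{j+1})/\ell_j)$ and
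\begin{align*}
S_t(x):=-\ell_j^3\,\chi_j(t)\,w_j(x)\,g(U^j_t(x)/\ell_j),\quad t\in[s_{j+1},s_j),
\end{align*}
with $S_t:=0$ at all other times. Since $\ell_j^3v_{j+1}=16$, the reward $\psi:=e^{\rho t}S_t$ is bounded, continuous in $t$ and uniformly Lipschitz in $x$.

By It\^o's formula, $dS_t(W)=\pi_tdt+Z_tdW_t$, where on $[s_{j+1},s_j)$
\begin{align*}
Z_t=-\ell_j^2\chi_j(t)w_j\,g'(U^j_t/\ell_j),\qquad|\pi_t|\leq C\ell_j^3(\ell_j^{-1}+\mu_j+\ell_j^{-2})\leq C,
\end{align*}
and both vanish after time $1$. We have $f\leq-m$ for $t\leq1$ and $f\leq0$ afterwards. For large $m$ the process $K:=-\int_0^\cdot(f(s,W,Z_s)+\pi_s)ds$ is therefore non-decreasing, and $(S,Z,K)$ is the solution to \eqref{ekv:rbsde}.

Let $X$ solve \eqref{ekv:uncut}. Its paths are H\"older continuous of order $2/5$ on $[0,1]$, so almost surely $\sup_{t\leq1}|U^j_t(X)|=O(\ell_j^{6/5})$. For all large $j$, the drift of $X$ on $[s_{j+1},s_j)$ is thus $\ell_j^2\chi_j(t)w_j(X)$, and its integral is $\ell_j^3w_j(X)$. Hence \eqref{ekv:rec} holds with $b_j=0$, and Lemma~\ref{lem:tsirelson} applies.\qed

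\begin{rem}
We have not decided whether Theorem~\ref{thm:saddle} remains true for all Osgood moduli. Volatilities that depend on the state and unbounded rewards, both of which are allowed in the weak formulation of \cite{Perninge21}, are not covered by our results.
\end{rem}

\begin{thebibliography}{99}
\bibitem{BKY} E.~Bayraktar, I.~Karatzas and S.~Yao. Optimal stopping for dynamic convex risk measures. \emph{Illinois J. Math.}, 54, 2010.
\bibitem{Benes71} V.~E. Bene\v s. Existence of optimal stochastic control laws. \emph{SIAM J. Control}, 9, 1971.
\bibitem{Benes77} V.~E. Bene\v s. Nonexistence of strong nonanticipating solutions to stochastic DEs: implications for functional DEs, filtering, and control. \emph{Stochastic Process. Appl.}, 5, 1977.
\bibitem{BDG} D.~L. Burkholder, B.~J. Davis and R.~F. Gundy. Integral inequalities for convex functions of operators on martingales. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~2, 1972.
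\bibitem{ChenEpstein} Z.~Chen and L.~Epstein. Ambiguity, risk, and asset returns in continuous time. \emph{Econometrica}, 70, 2002.
\bibitem{CR} A.~M.~G. Cox and B.~A. Robinson. SDEs with no strong solution arising from a problem of stochastic control. arXiv:2205.02519.
\bibitem{Delarue} F.~Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. \emph{Stochastic Process. Appl.}, 99, 2002.
\bibitem{ElKaroui1} N.~El~Karoui, C.~Kapoudjian, E.~Pardoux, S.~Peng and M.~C. Quenez. Reflected solutions of backward SDE's, and related obstacle problems for PDE's. \emph{Ann. Probab.}, 25, 1997.
\bibitem{EPQ} N.~El~Karoui, S.~Peng and M.~C. Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance}, 7, 1997.
\bibitem{GM} I.~Gy\"ongy and T.~Mart\'inez. On stochastic differential equations with locally unbounded drift. \emph{Czechoslovak Math. J.}, 51, 2001.
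\bibitem{HamLepIH} S.~Hamad\`ene, J.-P. Lepeltier and Z.~Wu. Infinite horizon reflected backward stochastic differential equations and applications in mixed control and game problems. \emph{Probab. Math. Statist.}, 19, 1999.
\bibitem{HRT} K.~Hu, Z.~Ren and N.~Touzi. On path-dependent multidimensional forward-backward SDEs. arXiv:2201.05016.
\bibitem{KS} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, 2nd edition, 1991.
\bibitem{KZ} I.~Karatzas and I.-M. Zamfirescu. Martingale approach to stochastic differential games of control and stopping. \emph{Ann. Probab.}, 36, 2008.
\bibitem{Perninge21} M.~Perninge. A note on reflected BSDEs in infinite horizon with stochastic Lipschitz coefficients. arXiv preprint, March 2021.
\bibitem{Perninge26} M.~Perninge. Feedback stopping rules in path-dependent controller-stopper games. arXiv:2607.22882.
\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, 3rd edition, 1999.
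\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Tsirelson} B.~S. Tsirelson. An example of a stochastic differential equation having no strong solution. \emph{Theory Probab. Appl.}, 20, 1975.
\bibitem{Ustunel} A.~S. \"Ust\"unel. Entropy, invertibility and variational calculus of the adapted shifts on Wiener space. arXiv:0903.3891.
\bibitem{Veretennikov} A.~Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sbornik}, 39, 1981.
\bibitem{WZ} H.~Wang and J.~Zhang. Forward backward SDEs in weak formulation. arXiv:1712.08982.
\bibitem{Zhang04} J.~Zhang. A numerical scheme for BSDEs. \emph{Ann. Appl. Probab.}, 14, 2004.
\end{thebibliography}
\end{document}
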